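# Optimal landscapes for geodesic distances: explicit solutions in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the shape of the isotropic planar metrics that maximize geodesic distances between landmarks, under pointwise bounds $0<a\le\xi\le b$ and a budget on $\int(\xi-a)$. The building block is an explicit hill, obtained from a linear differential equation on the circle. For two landmarks in the whole plane we solve the problem for every budget. This gives a sharp bound on the increase of the distance by the square root of the added mass. For any number of landmarks whose interactions do not cross, we give the unique solution for all sufficiently small budgets. For spatially varying bounds, under regularity assumptions and with finitely many minimal geodesics, all interior to the domain, the same hills describe the solutions asymptotically as the budget tends to zero. On a square, the optimal metrics of the Fast Marching discretization converge weakly to the continuous solution whenever it is unique.

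**Mathematics Subject Classification** Primary 49K20 · 49Q10; Secondary 35F21 · 65K10

## 1 Introduction

This paper studies how a limited amount of material should be spread over a planar domain to make given points as distant as possible. Numerical solutions show a hill around each point. We ask what the exact shape of these hills is.

### 1.1 Landscape design

Let $\Omega\subset\mathbb R^2$ be open and convex. The geodesic distance of a bounded measurable metric $\xi>0$ is

$$d_\xi(x,y)=\sup\{v(y)-v(x)\ ;\ v\text{ Lipschitz},\ |\nabla v|\le\xi\text{ a.e. in }\Omega\},\tag{1.1}$$

see [6]. The function $v=d_\xi(x,\cdot)$ itself satisfies $|\nabla v|\le\xi$ a.e. Definition (1.1) ignores null sets. It agrees with the infimum of the lengths $\int_\gamma\xi$ when $\xi$ is upper semicontinuous, and the explicit solutions below have such a representative.

We fix distinct landmarks $x_0,\dots,x_{P-1}\in\Omega$ and a set $\Gamma$ of unordered pairs $\{s,t\}$ with weights $w_{s,t}=w_{t,s}>0$. Each landmark belongs to at least one pair. Given bounds $0<\underline\xi\le\overline\xi$ and a budget $M>0$, the landscape design problem is

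$$\mathcal V(M)=\max\Big\{\mathcal D(\xi)=\sum_{\{s,t\}\in\Gamma}w_{s,t}\,d_\xi(x_s,x_t)\ ;\ \underline\xi\le\xi\le\overline\xi,\ \int_\Omega(\xi-\underline\xi)\le M\Big\}.\tag{1.2}$$

The constraint $|\nabla v|\le\xi$ means that $e\cdot\nabla v\le\xi$ for all unit vectors $e$. It is therefore preserved when $v$ converges locally uniformly and $\xi$ converges weakly-$*$. In particular the maximum in (1.2) is attained.

### 1.2 Previous works

*Existence of optimal metrics.* Buttazzo, Davini, Fragalà and Macià [5] introduced the maximization of a transport cost under constraints of this form. They proved that a solution exists among isotropic metrics, although limits of such metrics may be Finsler metrics.

*Numerical landscapes.* Benmansour, Carlier, Peyré and Santambrogio [4] solve a discrete version of (1.2) with their Subgradient Marching algorithm. They state that for two landmarks, $\underline\xi=0$ and a small budget, the solution consists of two disks. Their experiments use $\underline\xi>0$, and the computed hills become circular as $\underline\xi\to0$. They also point out that solutions might not be unique. To our knowledge, neither the shape nor the uniqueness of the solution has been determined for $\underline\xi>0$. The difficulty is that travel on the ground then has a cost, so that an obstacle is useful even when it can be bypassed.

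*Dual flows.* On a network, Fulkerson and Harding [7] reduced the maximization of a shortest path under a linear budget to a minimum cost flow problem. Continuous flows go back to Beckmann [2], and certifying an extremal metric by a family of its geodesics is the idea of Beurling's criterion [1]. Planar flows with a saturated density bound, whose streamlines are parallel curves, appear in the work of Kohn and Strang [8]. We use this classical duality. What is new is the explicit metric and the explicit flow that certifies it.

### 1.3 Contributions

For constant bounds $0<a<b$, let

$$k=\frac{b-a}{a},\qquad c_k=\sqrt k\,\tanh\frac{\pi}{\sqrt k}.$$

Section 2 associates a hill to each finite sum $\mu$ of positive Dirac masses on the circle of directions. If $f$ solves

$$f-kf''=\mu,$$

the hill consists of a plateau with polar equation $r=f(\theta)$, and of flanks on which the metric decreases from $b$ to $a$. A straight cliff faces each direction charged by $\mu$.

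Section 3 assembles hills into exact solutions. Theorem 3.2 solves the problem of two landmarks in $\mathbb R^2$ for every budget. It shows that all metrics $a\le\xi\le b$ on the plane satisfy the sharp inequality

$$\big(d_\xi(x_0,x_1)-a|x_0-x_1|\big)^2\le\frac{2(b-a)}{c_k}\int_{\mathbb R^2}(\xi-a).\tag{1.3}$$

Theorem 3.3 gives the unique solution for small budgets when the segments joining interacting landmarks do not cross.

Section 4 allows crossings and varying bounds. When the bounds are regular and the minimal geodesics are finite in number and interior to $\Omega$, it gives the leading term of the gain and the limit shape as $M\to0$. Section 5 relates these results to the discrete problem of [4].

## 2 Hills

In this section $0<a<b$ are constants. We write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=e_{\theta+\pi/2}$.

### 2.1 Construction

*Profile.* The Green function of $1-k\,\partial_\theta^2$ on the circle is

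$$G_k(\theta)=\frac{\cosh\big((\pi-|\theta|)/\sqrt k\big)}{2\sqrt k\,\sinh(\pi/\sqrt k)}\quad\text{for }|\theta|\le\pi,\qquad G_k(0)=\frac1{2c_k}.$$

Let $\mu=\sum_jm_j\delta_{\theta_j}$ be a finite non-empty sum, with distinct angles $\theta_j$ and masses $m_j>0$. Its profile is $f=G_k*\mu>0$ and its energy is

$$E_k(\mu)=\sum_{i,j}m_im_jG_k(\theta_i-\theta_j)=\int f\,d\mu=\int_0^{2\pi}(f^2+kf'^2)\,d\theta.\tag{2.1}$$

Between two atoms $kf''=f$, so $f$ is strictly convex there. Hence every level set of $f$ is finite. We call $\theta$ *regular* if it is not an atom and $f'(\theta)\ne0$. All but finitely many angles are regular. At an atom, the interval

$$I_j=[-kf'(\theta_j^-),\,-kf'(\theta_j^+)]$$

has length $m_j$.

*Plateau, flanks and beams.* These are respectively the sets

$$\begin{aligned}
\mathcal P&=\{re_\theta\ ;\ 0<r<f(\theta)\},\\
\mathcal F&=\{f(\theta)e_\theta-qf'(\theta)e_\theta^\perp\ ;\ \theta\text{ regular},\ 0<q<k\},\\
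\mathcal B_j&=\bigcup_{\ell>f(\theta_j)}S_j(\ell),\qquad\text{where }S_j(\ell)=\{\ell e_{\theta_j}+\tau e_{\theta_j}^\perp\ ;\ \tau\in I_j\}.
\end{aligned}$$

The *hill* is $\mathcal H=\mathcal P\cup\mathcal F$, and its *cliffs* are the segments $S_j(f(\theta_j))$. Its metric is

$$\xi_\mu=\begin{cases}b&\text{on }\mathcal P,\\ b/(1+q)&\text{on }\mathcal F,\\ a&\text{elsewhere.}\end{cases}\tag{2.2}$$

Note that $b/(1+k)=a$ and that $\xi_{\varepsilon\mu}(x)=\xi_\mu(x/\varepsilon)$.

### 2.2 Wavefronts

We must check that the sets above do not overlap, so that (2.2) makes sense. This follows from the convexity of the fronts issued from the origin. For $r>0$ define

$$h_r=r+k(r-f)_+,\qquad K_r=\{x\ ;\ x\cdot e_\theta\le h_r(\theta)\text{ for all }\theta\}.$$

Since $h_r=\max\{r,(br-(b-a)f)/a\}$, one has $K_r=\{u_\mu\le br\}$, where $u_\mu$ is the Lipschitz function

$$u_\mu(x)=\max_\theta\ \min\{\,b\,x\cdot e_\theta,\ a\,x\cdot e_\theta+(b-a)f(\theta)\,\}.\tag{2.3}$$

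**Proposition 2.1** *The sets $\mathcal P,\mathcal F,\mathcal B_j$ are pairwise disjoint and their parametrizations are injective. On these sets $\nabla u_\mu=\xi_\mu\nu$ a.e., where $\nu=e_\theta$ on $\mathcal H$ and $\nu=e_{\theta_j}$ on $\mathcal B_j$. Moreover $|\nabla u_\mu|=\xi_\mu$ a.e. in $\mathbb R^2$,*

$$u_\mu=a\ell+(b-a)f(\theta_j)\quad\text{on }S_j(\ell),\text{ for }\ell\ge f(\theta_j),\tag{2.4}$$

*and*

$$\int_{\mathbb R^2}(\xi_\mu-a)=\frac{b-a}2E_k(\mu).\tag{2.5}$$

*Proof* We use three standard facts on planar convex bodies [9]. A continuous periodic function $h$ is a support function if and only if the distribution $h''+h$ is non-negative. The face with outer normal $e_\theta$ is then

$$\{h(\theta)e_\theta+\tau e_\theta^\perp\ ;\ h'(\theta^-)\le\tau\le h'(\theta^+)\}.$$

Finally, a boundary point can have several normals only if $h''+h$ vanishes on an interval.

One computes

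$$h_r''+h_r=r\ \text{ on }\{f>r\},\qquad h_r''+h_r=\mu+(1+k)(r-f)\ \text{ on }\{f<r\}.$$

At the finitely many angles where $f=r$, the function $h_r$ is minimal, so the jump of $h_r'$ is non-negative. Thus $h_r$ is the support function of $K_r$, and each point of $\partial K_r$ has a unique normal.

The function $h_r$ is continuous in $r$, satisfies $h_{r'}\ge h_r+r'-r$ for $r'>r$, and equals $r$ for small $r$. Every $x\neq0$ therefore lies on exactly one curve $\partial K_r$, and $u_\mu(x)=br$. We label $x$ by $(r,\theta)$, where $e_\theta$ is its normal. There are three cases.

- If $f(\theta)>r$, the face is the point $re_\theta$. These points form $\mathcal P$, where $u_\mu=b|x|$.

- If $f(\theta)=r$ and $\theta$ is regular, the one-sided derivatives of $h_r$ at $\theta$ are $0$ and $-kf'(\theta)$, in some order. The face is the closure of the segment of $\mathcal F$ with parameter $\theta$. So the points with $f(\theta)=r$ form $\mathcal F$ together with a null set.

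- If $f(\theta)<r$, then $x\cdot e_\theta=h_r(\theta)>f(\theta)$. By (2.3), the affine function $y\mapsto a\,y\cdot e_\theta+(b-a)f(\theta)$ lies below $u_\mu$ near $x$, and it equals $u_\mu$ at $x$. Hence $\nabla u_\mu(x)=ae_\theta$ whenever the gradient exists. For $\theta=\theta_j$ the face is $S_j(h_r(\theta_j))$. These faces form $\mathcal B_j$, and (2.4) follows.

Uniqueness of the label gives disjointness and injectivity.

On the flanks we use the coordinates

$$\Phi(\theta,\tau)=f(\theta)e_\theta+\tau e_\theta^\perp,\qquad\partial_\theta\Phi=(f'-\tau)e_\theta+fe_\theta^\perp,\qquad\partial_\tau\Phi=e_\theta^\perp,\tag{2.6}$$

with $\tau=-qf'$. Differentiating $u_\mu\circ\Phi=bf$ gives $\nabla u_\mu=be_\theta/(1+q)$. The area element is $|f'-\tau|\,d\tau\,d\theta=(1+q)f'^2\,dq\,d\theta$, so that

$$\int(\xi_\mu-a)=\frac{b-a}2\int f^2\,d\theta+\int f'^2\,d\theta\int_0^k\big(b-a(1+q)\big)\,dq.$$

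The last integral equals $(b-a)k/2$, and (2.1) gives (2.5). □

### 2.3 Optimality of a hill

The certificate of optimality is the flow $\rho\nu$, with density $\rho=f(\theta)/|x|>1$ on the plateau and $\rho=1$ on the flanks and beams.

**Proposition 2.2** *Let $\ell_j\ge f(\theta_j)$, and let $A$ be the union of $\mathcal H$ and of the truncated beams $\mathcal B_j\cap\{x\cdot e_{\theta_j}\le\ell_j\}$. Let $v$ be Lipschitz with $v(0)=0$. Assume that $|\nabla v|\le\xi$ and $a\le\xi\le b$ a.e. in $A$. Then*

$$\sum_j\int_{S_j(\ell_j)}(v-a\ell_j)\,d\tau\le\int_A(\xi-a)+\frac{b-a}2E_k(\mu)-\Delta,\tag{2.7}$$

*where*

$$\Delta=\int_{\mathcal H}\rho\,(\xi-\nu\cdot\nabla v)+\int_{\mathcal P}(\rho-1)(b-\xi)\ \ge0$$

*does not depend on the $\ell_j$. If $\Delta=0$, then $\xi=\xi_\mu$ a.e. in $\mathcal H$.*

*Proof* We first prove that every Lipschitz $v$ with $v(0)=0$ satisfies

$$\int_A\rho\,\nu\cdot\nabla v=\sum_j\int_{S_j(\ell_j)}v\,d\tau.\tag{2.8}$$

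Since $\rho\in L^1(A)$, we may assume by approximation that $v$ is smooth. Let $\varphi=v\circ\Phi$. In polar coordinates, the plateau contributes $\int f(\theta)\varphi(\theta,0)\,d\theta$. By (2.6), for either sign of $f'$, the flanks contribute

$$\int_0^{2\pi}\int_{-kf'(\theta)}^0(\partial_\theta\varphi-f\,\partial_\tau\varphi)\,d\tau\,d\theta,$$

where the inner integral is oriented. Set $W(\theta)=\int_{-kf'(\theta)}^0\varphi\,d\tau$. Between atoms, the equation $kf''=f$ gives

$$W'=\int_{-kf'}^0\partial_\theta\varphi\,d\tau+f\,\varphi(\theta,-kf').$$

The inner integral is thus $W'-f\varphi(\theta,0)$. The total contribution of the hill is

$$\sum_j\big(W(\theta_j^-)-W(\theta_j^+)\big)=\sum_j\int_{I_j}\varphi(\theta_j,\tau)\,d\tau,$$

which is the integral of $v$ over the cliffs. Integration along the beams gives (2.8).

We now apply (2.8) to $v-u_\mu$. By Proposition 2.1,

$$\begin{aligned}
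\sum_j\int_{S_j(\ell_j)}(v-a\ell_j)\,d\tau-(b-a)E_k(\mu)&=\int_A\rho\,(\nu\cdot\nabla v-\xi_\mu)\\
&=\int_A(\xi-\xi_\mu)-\int_A\rho\,(\xi-\nu\cdot\nabla v)-\int_{\mathcal P}(\rho-1)(b-\xi).
\end{aligned}$$

Since $\xi-\nu\cdot\nabla v\ge0$ on the beams, (2.5) yields (2.7).

If $\Delta=0$, then $\xi=b$ a.e. in $\mathcal P$ and $\nabla v=\xi\nu$ a.e. in $\mathcal H$. Thus $v=b|x|$ on $\mathcal P$. On the flanks $\partial_\tau\varphi=0$, so $\varphi(\theta,\tau)=\varphi(\theta,0)=bf(\theta)$. Hence $v=u_\mu$ on $\mathcal H$, and $\xi=|\nabla v|=\xi_\mu$ a.e. there. □

## 3 Exact solutions

This section considers (1.2) with constant bounds $\underline\xi=a$ and $\overline\xi=b$, where $0<a<b$.

### 3.1 Matching the hills

A *system of directions* is a family $\Theta=(\theta_{s,t})$, defined for $\{s,t\}\in\Gamma$, such that $\theta_{t,s}=\theta_{s,t}+\pi$. We set

$$\mu_s=\sum_tw_{s,t}\delta_{\theta_{s,t}},\qquad Q(\Theta)=(b-a)\sum_sE_k(\mu_s),\qquad\varepsilon=\sqrt{2M/Q(\Theta)}.$$

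We place the hill of $\varepsilon\mu_s$ at $x_s$, and denote its profile by $f_s$ and its translated function (2.3) by $u_s$. The candidate metric and value are

$$\xi^\Theta=a+\sum_s\big(\xi_{\varepsilon\mu_s}(\cdot-x_s)-a\big),\qquad\Psi_M(\Theta)=a\sum_{\{s,t\}\in\Gamma}w_{s,t}\,(x_t-x_s)\cdot e_{\theta_{s,t}}+\sqrt{2MQ(\Theta)}.$$

By (2.5), $\int(\xi^\Theta-a)=\varepsilon^2Q(\Theta)/2=M$. We say that $\Theta$ is *matched* if:

- at each landmark the angles $\theta_{s,t}$ are distinct;
- for each pair in $\Gamma$, the two corresponding cliffs are opposite sides of a possibly flat rectangle, contained in the closures of both beams;
- the hills and the rectangles lie in $\overline\Omega$ and are pairwise disjoint up to null sets.

**Proposition 3.1** *If $\Theta$ is matched, then $\xi^\Theta$ is the unique solution of (1.2) and $\mathcal V(M)=\Psi_M(\Theta)$.*

*Proof* The metric $\xi^\Theta$ is admissible because the hills are disjoint. For a pair $\{s,t\}$ let $e=e_{\theta_{s,t}}$, and let $S_{s,t}$ be the middle cross-section of its rectangle. It has length $\varepsilon w_{s,t}$. It is a section of both beams, with parameters

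$$\ell_{s,t}\ge f_s(\theta_{s,t}),\qquad\ell_{t,s}\ge f_t(\theta_{t,s}),\qquad\ell_{s,t}+\ell_{t,s}=(x_t-x_s)\cdot e.$$

Let $\beta_{s,t}=a\ell_{s,t}+(b-a)f_s(\theta_{s,t})$. By (2.3), $u_s\ge\beta_{s,t}$ on the half-plane $\{(x-x_s)\cdot e\ge\ell_{s,t}\}$, and $u_t\ge\beta_{t,s}$ on the opposite half-plane. The function

$$v=\min(u_s,\beta_{s,t})-\min(u_t,\beta_{t,s})$$

therefore satisfies $|\nabla v|\le\xi^\Theta$ a.e., and $v(x_t)-v(x_s)=\beta_{s,t}+\beta_{t,s}$. We sum over the pairs with weights $w_{s,t}$. Since $(b-a)\sum_s\int f_s\,d\mu_s=\varepsilon Q(\Theta)=\sqrt{2MQ(\Theta)}$, this gives $\mathcal D(\xi^\Theta)\ge\Psi_M(\Theta)$.

Conversely, let $\xi$ be admissible and let $v_s=d_\xi(x_s,\cdot)$. The triangle inequality gives

$$\varepsilon w_{s,t}\,d_\xi(x_s,x_t)\le\int_{S_{s,t}}(v_s+v_t)\,d\tau.$$

We apply Proposition 2.2 to each $v_s$. The corresponding sets $A_s$ are disjoint up to null sets, so

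$$\varepsilon\Big(\mathcal D(\xi)-a\sum_\Gamma w_{s,t}(x_t-x_s)\cdot e_{\theta_{s,t}}\Big)\le M+\frac{\varepsilon^2}2Q(\Theta)-\sum_s\Delta_s=2M-\sum_s\Delta_s.$$

As $2M/\varepsilon=\sqrt{2MQ(\Theta)}$, we obtain $\mathcal D(\xi)\le\Psi_M(\Theta)$. Equality forces every $\Delta_s$ to vanish, and so $\xi=\xi^\Theta$ on the hills. The hills use the whole budget, hence $\xi=a$ elsewhere. □

### 3.2 Two landmarks

**Theorem 3.2** *Let $\Omega=\mathbb R^2$, $P=2$, $w_{0,1}=1$ and $L=|x_1-x_0|$. For every $M>0$,*

$$\mathcal V(M)=\min\Big\{\,bL,\ aL+\sqrt{2(b-a)M/c_k}\,\Big\}.$$

*In particular (1.3) holds and its constant is optimal.*

*Write $M=2(b-a)c_kR^2$. If $R\le L/2$, the solution is unique. It consists of one hill at each landmark, with profile*

$$f(\theta)=R\,\frac{\cosh\big((\pi-|\theta|)/\sqrt k\big)}{\cosh(\pi/\sqrt k)},\qquad|\theta|\le\pi,\tag{3.1}$$

*where $\theta$ is measured from the direction of the other landmark. In this case the value and the unique solution are the same in every convex $\Omega$ containing the two hills.*

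*Proof* Let $\theta_{0,1}$ be the direction of $x_1-x_0$. Then $Q(\Theta)=(b-a)/c_k$ and $\varepsilon=2c_kR$, and the profile $\varepsilon G_k$ is (3.1).

Since $\max f=R$, each hill lies in its body $K_R$, whose support function equals $R$ in the direction of the other landmark. The two cliffs have the same length, are centered on the line $(x_0x_1)$ and lie in the closures of the hills. Hence $\Theta$ is matched when $R\le L/2$, in any convex domain containing the hills, and Proposition 3.1 applies.

For $R=L/2$ the value is $bL$. No admissible metric exceeds this value, so it is also the value for all larger budgets. □

*Example.* The bounds $a=0.1$, $b=1$ used in [4] give $k=9$ and $c_k\approx2.34$. The plateau has a corner at distance $R$ in front of the landmark and extends to about $0.62R$ behind it. The cliff has length $2c_kR\approx4.68R$.

Two disks of radius $R$ increase the distance by at most $2(b-a)R$. They thus need at least $\pi/c_k$ times the optimal amount of material. This factor is about $1.34$ in the example and is unbounded as $b/a\to1$. As $a\to0$, one has $c_k\to\pi$ and $f\to R$, and the mass of the flanks tends to zero. This recovers the disks of [4].

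### 3.3 Several landmarks

With more landmarks, a cliff is in general shifted sideways by the other atoms of $\mu_s$. The beams must be tilted for the cliffs to face each other. The correct tilts solve a finite dimensional problem.

**Theorem 3.3** *Assume that the segments $[x_s,x_t]$, $\{s,t\}\in\Gamma$, meet only at common endpoints. There is $M_0>0$ such that, for $0<M\le M_0$,*

$$\mathcal V(M)=\max_\Theta\Psi_M(\Theta),$$

*and for any maximizer $\Theta$ the metric $\xi^\Theta$ is the unique solution of (1.2).*

*Proof* The function $Q$ is continuous and positive on a torus. So $\Psi_M$ has a maximizer $\Theta$. As $M\to0$, uniformly over the maximizers, $\varepsilon\to0$ and $\theta_{s,t}$ tends to the direction of $x_t-x_s$. For small $M$ the angles at each landmark are therefore distinct, and $\Psi_M$ is differentiable at $\Theta$.

Let $\bar f_s'$ denote the mean of the two one-sided derivatives of $f_s$. Since $G_k$ is even, (2.1) gives

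$$\varepsilon\,\frac{\partial E_k(\mu_s)}{\partial\theta_{s,t}}=2w_{s,t}\,\bar f_s'(\theta_{s,t}).$$

With $e=e_{\theta_{s,t}}$, the equation $\partial\Psi_M/\partial\theta_{s,t}=0$ thus reads

$$(x_t-x_s)\cdot e^\perp+k\bar f_s'(\theta_{s,t})+k\bar f_t'(\theta_{t,s})=0.\tag{3.2}$$

The two cliffs of the pair are orthogonal to $e$ and have length $\varepsilon w_{s,t}$. Their midpoints are

$$x_s+f_s(\theta_{s,t})e-k\bar f_s'(\theta_{s,t})e^\perp\qquad\text{and}\qquad x_t-f_t(\theta_{t,s})e+k\bar f_t'(\theta_{t,s})e^\perp.$$

By (3.2), the second minus the first is a multiple of $e$, which is positive for small $M$. The cliffs therefore bound a rectangle contained in the closures of both beams.

By Proposition 2.1, the hill at $x_s$ and the rectangles issued from it are pairwise disjoint up to null sets. As $M\to0$, the hills shrink to the landmarks and the rectangles to the segments. For small $M$, all these sets thus lie in $\Omega$, and all remaining pairs of them are disjoint. So $\Theta$ is matched, and Proposition 3.1 concludes. □

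*Nearest neighbor model.* The criterion $\sum_s\min_{t\ne s}d_\xi(x_s,x_t)$ is also proposed in [4]. It can be solved in the same way.

**Corollary 3.4** *Assume that each $x_s$ has a unique Euclidean nearest landmark $x_{t(s)}$. For small $M$, this criterion has a unique maximizer under the constraints of (1.2). It is given by Theorem 3.3 for the pairs $\{s,t(s)\}$, with weight $2$ for mutual nearest neighbors and weight $1$ otherwise.*

*Proof* By Theorem 3.2, for small $M$ every admissible metric satisfies $0\le d_\xi(x_s,x_t)-a|x_s-x_t|\le C\sqrt M$ for all $s,t$. The criterion then equals $\sum_sd_\xi(x_s,x_{t(s)})$.

A segment $[x_s,x_{t(s)}]$ contains no third landmark, so two distinct segments with a common endpoint meet only there. If two segments with four distinct endpoints met, the triangle inequality would give

$$|x_s-x_{t(s')}|+|x_{s'}-x_{t(s)}|\le|x_s-x_{t(s)}|+|x_{s'}-x_{t(s')}|.$$

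This contradicts the uniqueness of nearest neighbors. □

## 4 Varying bounds and arbitrary interactions

### 4.1 Limit shape for small budgets

In this section $\Gamma$ is arbitrary, and we make the following assumptions.

- The domain $\Omega$ is bounded, $\underline\xi\in C^2(\overline\Omega)$ is positive and $\overline\xi\in C(\overline\Omega)$.
- At each landmark $a_s=\underline\xi(x_s)<b_s=\overline\xi(x_s)$. We set $k_s=(b_s-a_s)/a_s$.
- For each $\{s,t\}\in\Gamma$, the set $\mathcal G_{s,t}$ of minimal geodesics of $\underline\xi$ joining $x_s$ and $x_t$ in $\overline\Omega$ is finite, and none of them touches $\partial\Omega$.

The geodesics may cross, and may pass through other landmarks. We denote by $\theta_s(\gamma)$ the direction in which $\gamma$ leaves its endpoint $x_s$.

A *routing* is a family $p_\gamma\ge0$ with $\sum_{\gamma\in\mathcal G_{s,t}}p_\gamma=w_{s,t}$ for each pair. We define

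$$\mu_s^p=\sum_t\sum_{\gamma\in\mathcal G_{s,t}}p_\gamma\,\delta_{\theta_s(\gamma)},\qquad Q=\min_p\sum_s(b_s-a_s)E_{k_s}(\mu_s^p).\tag{4.1}$$

We fix a minimizing routing $p$ and write $\mu_s=\mu_s^p$. These measures do not depend on the minimizer, because (2.1) is a positive definite quadratic form. The hill $\xi_{\mu_s}$, with profile $f_s$, is built from the bounds $a_s,b_s$.

**Theorem 4.1** *Under these assumptions, as $M\to0$,*

$$\mathcal V(M)=\mathcal D(\underline\xi)+\sqrt{2QM}+o(\sqrt M).$$

*Let $\varepsilon=\sqrt{2M/Q}$ and let $\xi_\varepsilon$ be any solution of (1.2). For each $s$, the rescaled metric $y\mapsto\xi_\varepsilon(x_s+\varepsilon y)$ converges to $\xi_{\mu_s}$ weakly-$*$ in $L^\infty$ on bounded sets.*

The proof combines the lower bound of Sect. 4.2 with the upper bound of Sect. 4.3. We write $d_0=d_{\underline\xi}$ and note that $\sqrt{2QM}=\varepsilon Q$.

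### 4.2 Lower bound

**Lemma 4.2** *One has $\mathcal V(M)\ge\mathcal D(\underline\xi)+\varepsilon Q-o(\varepsilon)$.*

*Proof* For $\gamma\in\mathcal G_{s,t}$ let

$$T(\gamma)=(b_s-a_s)f_s(\theta_s(\gamma))+(b_t-a_t)f_t(\theta_t(\gamma)).$$

This is half the derivative with respect to $p_\gamma$ of the function minimized in (4.1). The routing $p$ therefore charges only geodesics that minimize $T$ in $\mathcal G_{s,t}$, and

$$\sum_\Gamma w_{s,t}\min_{\mathcal G_{s,t}}T=\sum_\gamma p_\gamma T(\gamma)=Q.\tag{4.2}$$

By (2.5), the metric

$$\xi(x)=\min\Big\{\overline\xi(x),\ \underline\xi(x)+\sum_s\Big(\xi_{\mu_s}\Big(\frac{x-x_s}\varepsilon\Big)-a_s\Big)\Big\}$$

is admissible. Fix $r>\max_s\max f_s$. Let $K^s$ be the body $K_r$ of $\mu_s$, whose support function is $(b_sr-(b_s-a_s)f_s)/a_s$. Set

$$K^s_\varepsilon=x_s+\varepsilon K^s,\qquad g_s(x)=\varepsilon\min\Big\{u_{\mu_s}\Big(\frac{x-x_s}{\varepsilon}\Big),\,b_sr\Big\}.$$

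The function $g_s$ is constant outside $K^s_\varepsilon$. By continuity of the bounds, $\alpha_\varepsilon|\nabla g_s|\le\xi$ for some $\alpha_\varepsilon\to1$.

For a pair $\{s,t\}$ let $\delta_\varepsilon=d_0(K^s_\varepsilon,K^t_\varepsilon)$, and consider

$$v=\alpha_\varepsilon g_s+\min\{d_0(K^s_\varepsilon,\cdot),\delta_\varepsilon\}-\alpha_\varepsilon g_t.$$

For small $\varepsilon$, at almost every point at most one of the three terms has a non-zero gradient. So $|\nabla v|\le\xi$, and

$$d_\xi(x_s,x_t)\ge\delta_\varepsilon+\varepsilon r(b_s+b_t)-o(\varepsilon).\tag{4.3}$$

Uniformly for bounded $y,y'$, one has the first variation inequality

$$d_0(x_s+\varepsilon y,x_t+\varepsilon y')\ge d_0(x_s,x_t)-\varepsilon\max_{\gamma\in\mathcal G_{s,t}}\big(a_s\,y\cdot e_{\theta_s(\gamma)}+a_t\,y'\cdot e_{\theta_t(\gamma)}\big)-o(\varepsilon).$$

Indeed, along a subsequence, minimal curves between the displaced points converge uniformly to some $\gamma\in\mathcal G_{s,t}$. They are then interior geodesics and converge in $C^1$. Moving their endpoints back to $x_s,x_t$ by an affine correction changes their length by $\varepsilon(a_s\,y\cdot e_{\theta_s(\gamma)}+a_t\,y'\cdot e_{\theta_t(\gamma)})+o(\varepsilon)$.

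We apply this inequality with $y\in K^s$ and $y'\in K^t$, and bound the scalar products by the support functions. Then (4.3) becomes

$$d_\xi(x_s,x_t)\ge d_0(x_s,x_t)+\varepsilon\min_{\mathcal G_{s,t}}T-o(\varepsilon).$$

The lemma follows from (4.2). □

### 4.3 Upper bound

Consider any sequence $\varepsilon\to0$. After extraction,

$$\xi_\varepsilon(x_s+\varepsilon\,\cdot)\overset{*}{\rightharpoonup}\zeta_s,\qquad\varepsilon^{-1}d_{\xi_\varepsilon}(x_s,x_s+\varepsilon\,\cdot)\to v_s\ \text{ locally uniformly}.$$

The limits satisfy

$$v_s(0)=0,\qquad|\nabla v_s|\le\zeta_s,\qquad a_s\le\zeta_s\le b_s,\qquad\sum_s\int_{\mathbb R^2}(\zeta_s-a_s)\le Q/2.\tag{4.4}$$

If $p_\gamma>0$, then $\theta_s(\gamma)$ is an atom of $\mu_s$. We denote by $N_s(\gamma,\ell)$ the mean value of $v_s-a_s\ell$ on the section with parameter $\ell$ of the corresponding beam.

The next lemma shows that material placed far from the landmarks, for instance at a crossing, has no effect at order $\varepsilon$. The reason is that a beam can be widened at little cost.

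**Lemma 4.3** *There is a function $\omega$, with $\omega(\ell)\to0$ as $\ell\to\infty$, such that for all large $\ell$ and all $\gamma\in\mathcal G_{s,t}$ with $p_\gamma>0$,*

$$\limsup_{\varepsilon\to0}\frac{d_{\xi_\varepsilon}(x_s,x_t)-d_0(x_s,x_t)}\varepsilon\le N_s(\gamma,\ell)+N_t(\gamma,\ell)+\omega(\ell).$$

*Proof* Below, $C$ is independent of $\ell$ and $\varepsilon$, and $\varepsilon\to0$ with $\ell$ fixed. Parametrize $\gamma$ from $x_s$ to $x_t$ by Euclidean arclength $\sigma\in[0,\Lambda]$. Let $\mathbf n=(\gamma')^\perp$ and $\gamma''=\kappa\mathbf n$.

Let $I_s,I_t$ be the intervals defining the two beams. Let $\tau_s,\tau_t$ be the increasing affine maps from $[0,1]$ onto $I_s$ and $-I_t$. For $z\in[0,1]$, let $\eta_z$ be the piecewise affine function with values

$$\varepsilon\tau_s(z),\ \ \varepsilon\ell z,\ \ \varepsilon\ell z,\ \ \varepsilon\tau_t(z)\qquad\text{at}\qquad\sigma=\varepsilon\ell,\ \ \varepsilon\ell^3,\ \ \Lambda-\varepsilon\ell^3,\ \ \Lambda-\varepsilon\ell.$$

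We set $\gamma_z=\gamma+\eta_z\mathbf n$ on $[\varepsilon\ell,\Lambda-\varepsilon\ell]$. Since $\gamma$ is simple, $(\sigma,z)\mapsto\gamma_z(\sigma)$ is bi-Lipschitz for small $\varepsilon$, with Jacobian $(1-\kappa\eta_z)\partial_z\eta_z$.

For almost every $z$, the increment of $d_{\xi_\varepsilon}(x_s,\cdot)$ along $\gamma_z$ is therefore at most $\int_{\gamma_z}\xi_\varepsilon$. After rescaling, the endpoints of the curves converge uniformly to affine parametrizations of the two sections. The triangle inequality, averaged over $z$, gives

$$d_{\xi_\varepsilon}(x_s,x_t)\le\varepsilon\big(N_s(\gamma,\ell)+N_t(\gamma,\ell)+(a_s+a_t)\ell\big)+\int_0^1\!\!\int_{\gamma_z}\xi_\varepsilon\,dz+o(\varepsilon).\tag{4.5}$$

We first estimate the contribution of $\underline\xi$. One has $|\gamma_z'|^2=(1-\kappa\eta_z)^2+\eta_z'^2$, and the geodesic equation reads $\mathbf n\cdot\nabla\underline\xi=\kappa\underline\xi$. The terms linear in $\eta_z$ cancel, so that

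$$\underline\xi(\gamma_z)|\gamma_z'|\le\underline\xi(\gamma)+C(\eta_z^2+\eta_z'^2).$$

Here $|\eta_z|\le C\varepsilon\ell$. The derivative $\eta_z'$ vanishes on the middle piece. It is bounded by $C\ell^{-2}$ on the two end pieces, which have length at most $\varepsilon\ell^3$. Hence

$$\int_{\gamma_z}\underline\xi\le d_0(x_s,x_t)-\varepsilon(a_s+a_t)\ell+C\varepsilon/\ell+o(\varepsilon).\tag{4.6}$$

We next estimate the contribution of $\xi_\varepsilon-\underline\xi$, whose integral is at most $\varepsilon^2Q/2$. On the middle piece $\partial_z\eta_z=\varepsilon\ell$. On the end pieces $\partial_z\eta_z\ge\varepsilon/C$, and after rescaling around $x_s$ or $x_t$ these pieces lie in $\{\ell/2\le|y|\le2\ell^3\}$. A change of variables and the weak convergence give

$$\int_0^1\!\!\int_{\gamma_z}(\xi_\varepsilon-\underline\xi)\,dz\le C\varepsilon\Big(\frac1\ell+\sum_{i\in\{s,t\}}\int_{|y|\ge\ell/2}(\zeta_i-a_i)\Big)+o(\varepsilon).\tag{4.7}$$

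The bracket tends to zero as $\ell\to\infty$, by (4.4). Inserting (4.6) and (4.7) into (4.5) proves the lemma. □

*Proof of Theorem 4.1* We multiply the inequality of Lemma 4.3 by $p_\gamma$ and sum over $\gamma$. The weights of the geodesics that use a given beam add up to its width. The mean values thus add up to the left-hand side of (2.7) for each $v_s$. We apply Proposition 2.2 to $(\zeta_s,v_s)$, let $\ell\to\infty$ and use (4.4):

$$\limsup_{\varepsilon\to0}\frac{\mathcal V(M)-\mathcal D(\underline\xi)}\varepsilon\le\sum_s\int(\zeta_s-a_s)+\frac Q2-\sum_s\Delta_s\le Q-\sum_s\Delta_s.$$

By Lemma 4.2, the quotient converges to $Q$ and every $\Delta_s$ vanishes. So $\zeta_s=\xi_{\mu_s}$ on the hill of $\mu_s$. These hills have total mass $Q/2$, and (4.4) forces $\zeta_s=a_s$ elsewhere. The limits do not depend on the extracted subsequence, which completes the proof. □

## 5 Discrete landscapes

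Let $\Omega=(0,1)^2$, with positive bounds that are continuous on $\overline\Omega$. On the grid of step $1/n$, the discrete distance $\mathcal U_s^\xi$ used in [4] vanishes at the node nearest to $x_s$. At the other nodes it solves $D\mathcal U_s^\xi=\xi$, where

$$(D\mathcal U(x))^2=n^2\sum_{i=1}^2\max\{\mathcal U(x)-\mathcal U(x-\mathbf e_i/n),\ \mathcal U(x)-\mathcal U(x+\mathbf e_i/n),\ 0\}^2.$$

Here $\mathbf e_1,\mathbf e_2$ is the canonical basis, and neighbors outside the grid are omitted.

The discrete problem maximizes $\sum_\Gamma w_{s,t}\,\mathcal U_s^\xi(x_t)$, with each pair ordered arbitrarily and $x_t$ rounded to the grid. The constraints are the pointwise bounds and $n^{-2}\sum(\xi-\underline\xi)\le M$. Discrete metrics are identified with piecewise constant functions. The next statement is an analogue for (1.2) of the convergence result proved in [3] for traffic congestion.

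**Proposition 5.1** *For fixed $M>0$, the discrete maxima converge to $\mathcal V(M)$ as $n\to\infty$, and every weak-$*$ cluster point of discrete maximizers solves (1.2). In particular, when a matched system $\Theta$ exists, the discrete maximizers converge weakly-$*$ to $\xi^\Theta$.*

*Proof* Let discrete maximizers $\xi_n$ converge weakly-$*$ to $\xi$ along a subsequence. Then $\xi$ is admissible. The functions $\mathcal U=\mathcal U_s^{\xi_n}$ satisfy $D\mathcal U\le\xi_n$ at all nodes. They are thus uniformly Lipschitz, and after extraction they converge uniformly to some $v_s$ with $v_s(x_s)=0$. For a unit vector $e=(e^1,e^2)$, the Cauchy–Schwarz inequality gives at interior nodes

$$n\sum_i|e^i|\,\big(\mathcal U(x)-\mathcal U(x-\operatorname{sign}(e^i)\,\mathbf e_i/n)\big)\le\xi_n(x).$$

In the limit, $e\cdot\nabla v_s\le\xi$ in the sense of distributions. So $v_s(x_t)\le d_\xi(x_s,x_t)$, and the upper limit of the discrete maxima along the subsequence is at most $\mathcal D(\xi)\le\mathcal V(M)$.

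Conversely, let $\xi$ solve (1.2) and let $\delta>0$. We compose $\xi$ and $d_\xi(x_s,\cdot)$ with a slight contraction of the square and mollify. This gives smooth functions $\tilde\xi,\tilde v_s$ on $\overline\Omega$ with

$$|\nabla\tilde v_s|\le\tilde\xi\le\overline\xi+\delta,\qquad\|\tilde\xi-\xi\|_{L^1}\le\delta,\qquad\|\tilde v_s-d_\xi(x_s,\cdot)\|_\infty\le\delta.$$

We truncate $\tilde\xi$ to $[\underline\xi,\overline\xi]$ and multiply its excess over $\underline\xi$ by $M/(M+2\delta)$. The result is a continuous metric $\hat\xi$ with $\int(\hat\xi-\underline\xi)<M$ and $\tilde\xi\le(1+C\delta)\hat\xi$. For large $n$ its samples are admissible, and $v=\tilde v_s/(1+2C\delta)$ satisfies $Dv<\hat\xi$.

We conclude by comparison, as in [4, Lemma 3.2]. At a minimum point of $\mathcal U_s^{\hat\xi}-v$ one has $D\mathcal U_s^{\hat\xi}\le Dv<\hat\xi$, so this point is the source. Hence $\mathcal U_s^{\hat\xi}(x_t)\ge v(x_t)-v(x_s)-o(1)$. Letting $n\to\infty$ and then $\delta\to0$ shows that the lower limit of the discrete maxima is at least $\mathcal V(M)$. Together with the first part, this proves both claims. □

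## 6 Conclusion

We have shown that the hills of planar landscape design are governed by the linear equation $f-kf''=\mu$, where $\mu$ records the directions of the opponents and $k$ the contrast of the material. With constant bounds, this gives exact solutions for two landmarks in the plane at every budget, and for non-crossing interactions at small budgets. Under the assumptions of Sect. 4, it gives the limit shape for arbitrary interactions. Although the budget is linear in the metric, the hills take every value between the two bounds. Hills that reach the boundary of the domain, and dimensions larger than two, are not covered by our construction.
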